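# When Uncertainty Bounds for Gaussian Process Regression Need an RKHS Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist uncertainty bounds for Gaussian Process Regression assume a bound on the norm of the ground truth in a reproducing kernel Hilbert space (RKHS). Such a bound is rarely known, and functions as simple as a sine have infinite norm. We determine when the assumption is needed. For the squared exponential kernel in dimension at least two, we compute, for every individual function, the smallest constant multiple of the posterior standard deviation that covers the function for all inputs. If the function has a zero, this constant equals its RKHS norm. Hence no weaker prior knowledge can justify a constant scaling. In contrast, the assumption becomes unnecessary if the scaling may grow like the square root of the effective dimension, which is no faster than existing rigorous scalings grow. For squared exponential and Matérn kernels, we obtain explicit bounds that use only an amplitude bound together with a bandwidth, a Lipschitz constant or bounds on derivatives. They hold for adaptively collected data in every dimension.

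## 1 Introduction

Safety guarantees in learning-based control often rest on a tube $\mu_N\pm\beta_N\sigma_N$ around the posterior mean of Gaussian Process Regression (GPR). If the tube contains the unknown function, a robust controller designed for the tube also works for the true system. Fiedler, Scherer, and Trimpe (2021) showed that a rigorous scaling $\beta_N$ can be evaluated from the data and is often small enough to be useful.

Their scaling requires an upper bound on the RKHS norm of the ground truth, and they left open how to obtain one from established domain knowledge. They also observed that no principled derivation from real-world properties is known for the constant scalings used in practice. The norm bound has since been identified as a central obstacle to applications (Fiedler et al. 2024; Wenzel, Tokmak, and Fiedler 2026).

The norm enters the standard proof through a single Cauchy–Schwarz inequality. It is therefore natural to suspect that it is an artifact, and that a given smooth function is covered with a much smaller constant. Our first main result refutes this for the squared exponential (SE) kernel in dimension at least two. For every function with a zero, the smallest valid constant is *exactly* the RKHS norm. Relying on $\beta=2$ for all inputs thus presupposes that this norm is at most 2.

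Our second main result gives a way around this obstruction. The norm bound can be replaced by $L\sqrt{1+d_N^{\rm eff}}$, where $d_N^{\rm eff}$ is the effective dimension of the data and $L$ follows in closed form from ordinary engineering specifications. The ground truth need not lie in the RKHS. The estimator is unchanged, and so is the growth rate of the rigorous scaling in the presence of noise.

## 2 Background

### 2.1 Gaussian Process Regression and Reproducing Kernel Hilbert Spaces

Let $k$ be a positive semidefinite kernel on a set $D$, with RKHS $(H_k,\|\cdot\|_k)$. We put $\|f\|_k=\infty$ for $f\notin H_k$. Given data $y_n=f(x_n)+\epsilon_n$, $n=1,\dots,N$, and a nominal noise variance $\lambda>0$, the posterior mean and variance are

$$\mu_N(x)=\mathbf k_N(x)^\top(K_N+\lambda I)^{-1}\mathbf y_N,\qquad \sigma_N^2(x)=k(x,x)-\mathbf k_N(x)^\top(K_N+\lambda I)^{-1}\mathbf k_N(x).$$

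Here $K_N=(k(x_i,x_j))_{i,j}$ and $\mathbf k_N(x)=(k(x_i,x))_i$. Inputs may repeat, and $N=0$ is allowed. We write $m_N$ for the posterior mean computed from the exact values $f(x_n)$, and define

$$d_N^{\rm eff}=\operatorname{tr}\big(K_N(K_N+\lambda I)^{-1}\big),\qquad \rho_N=\log\det(I+K_N/\lambda).$$

Since $t/(1+t)\le\log(1+t)$, we have $d_N^{\rm eff}\le\rho_N$.

On $\mathbb R^d$, let $k_t(x,x')=\exp(-|x-x'|^2/(2t))$. The SE kernel with length-scale $\ell$ is $k_{\ell^2}$. The Matérn kernel with smoothness $\nu$ and length-scale $\ell$, parametrized as in Rasmussen and Williams (2006), is the mixture

$$k=\int_0^\infty k_t\,\gamma_\nu(t)\,dt,\qquad \gamma_a(t)=\frac{b^at^{a-1}e^{-bt}}{\Gamma(a)},\qquad b=\frac{\nu}{\ell^2}.\tag{1}$$

### 2.2 Frequentist Bounds

In the *adaptive setting*, $(x_n)$ is predictable and $(\epsilon_n)$ is adapted with respect to a filtration $(\mathcal F_n)$, and $\mathbb E[e^{t\epsilon_n}\mid\mathcal F_{n-1}]\le e^{t^2R^2/2}$ for all real $t$. For $\delta\in(0,1)$, with probability at least $1-\delta$,

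$$|\mu_N(x)-m_N(x)|\le\frac{R}{\sqrt\lambda}\sqrt{\rho_N+2\log(1/\delta)}\;\sigma_N(x)\qquad\forall N,\ x\in D.\tag{2}$$

This is Theorem 1 of Fiedler, Scherer, and Trimpe (2021), applied to the zero function with kernel $k/\lambda$ and nominal variance 1. It goes back to Abbasi-Yadkori (2012) and Chowdhury and Gopalan (2017).

The usual tube combines (2) with the deterministic inequality

$$|f(x)-m_N(x)|\le\|f\|_k\,\sigma_N(x).\tag{3}$$

The present work is about (3).

### 2.3 Related Work

Since Srinivas et al. (2010), much effort has gone into the noise term (2). Recent examples are Teutsch et al. (2026) and Hu and Simchi-Levi (2026). This line of work keeps the RKHS assumption.

Several works address the assumption itself. Fiedler et al. (2024) certify safety with a Lipschitz bound and bypass the GPR tube. Tokmak et al. (2025) overestimate the norm under a probabilistic model for the ground truth. Wenzel, Tokmak, and Fiedler (2026) estimate it from noise-free samples on dense grids, for kernels of finite smoothness. Bogunovic and Krause (2021) allow a ground truth within uniform distance $\varepsilon$ of a known RKHS ball, at the price of a term $\varepsilon\sqrt{N/\lambda}$ in the scaling. Maran and Szepesvári (2026) reduce the cost of this misspecification under additional structure. Both still need the RKHS norm of an approximant.

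In approximation theory, the estimates of Narcowich, Ward, and Wendland (2006) go beyond the RKHS but depend on the uniformity of the inputs. Inverse theorems for finitely smooth kernels infer smoothness from convergence rates (Schaback and Wendland 2002; Wenzel 2023). Karvonen and Oates (2026) show that the SE posterior variance is often unrealistically small. It is classical that, for given inputs, *some* function attains equality in (3). We are not aware of an earlier converse to (3) for each *given* function.

Our proofs use two existing ideas. One is the representation of kernel ridge regression as an average over determinantal subsets (Mutný, Dereziński, and Krause 2020; Fanuel, Schreurs, and Suykens 2021). The other is the rank argument behind lower bounds in the Schur product theorem (Vybíral 2020; Khare 2021), which already gives the case of constant functions in Theorem 5(a).

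## 3 Uncertainty Bounds With and Without an RKHS Norm

Complete proofs of all results are in the supplementary material.

### 3.1 Constant Scalings

For an arbitrary function $f:D\to\mathbb R$, let $\beta^*(f)\in[0,\infty]$ be the smallest constant such that

$$|f(x)-m_N(x)|\le\beta^*(f)\,\sigma_N(x)\qquad\text{for all }N\ge0\text{ and }x_1,\dots,x_N,x\in D.$$

No regularity of $f$ is assumed, not even continuity.

**Theorem 1.** *Let $d\ge2$, and let $D\subseteq\mathbb R^d$ be nonempty and contained in the closure of its interior. Let $k$ be an SE kernel and $\lambda>0$. Then every $f:D\to\mathbb R$ satisfies*

$$\beta^*(f)^2=\max\Big\{\sup_D f^2,\ \ \|f\|_k^2-\inf_D f^2\Big\}.$$

*In particular, $\beta^*(f)\le\|f\|_k\le\sqrt2\,\beta^*(f)$, and $\beta^*(f)=\|f\|_k$ whenever $\inf_D|f|=0$.*

*Proof (Idea).* Up to a weight, $H_k$ is a space of entire functions. We perturb a polynomial $p$ slightly into an irreducible polynomial $P$ of very high degree, and place inputs on the zero set of $P$. Every element of the space that vanishes there is a multiple $Pu$, and the high-degree term forces $u$ to be nearly constant. These inputs therefore leave essentially one direction unobserved, and the normalized error measures the component of $f$ in that direction. Since $p$ is arbitrary, every direction can be tested. ∎

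Noise does not remove the obstruction, even if only pointwise coverage is required.

**Corollary 2.** *In the setting of Theorem 1, let the noise variables be independent and symmetric. Suppose that a constant $\beta$ satisfies*

$$\mathbb P\big[\,|\mu_N(x)-f(x)|\le\beta\sigma_N(x)\,\big]>\tfrac12$$

*for all $N\ge0$ and all deterministic $x_1,\dots,x_N,x\in D$. Then $f\in H_k$ and $\|f\|_k^2\le\beta^2+\inf_Df^2$.*

Thus any prior knowledge that justifies a constant scaling already implies an RKHS norm bound. Overestimating the length-scale invalidates every constant scaling as soon as the ground truth leaves the RKHS. Moreover, (3) has no slack for any test function with a zero, so slack observed in an experiment is due to the inputs that were tried. These statements concern validity for all inputs. We do not claim that the violating inputs are typical, and we do not bound their number.

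The restriction on the dimension is essential. Scalar test problems can therefore give a misleading impression.

**Proposition 3.** *Let $D\subset\mathbb R$ be a bounded nondegenerate interval and $k$ an SE kernel. Then there is an $f\notin H_k$ with $\beta^*(f)\le2$.*

### 3.2 Bounds Beyond the RKHS

By Theorem 1, a tube for functions outside the RKHS must in general have a growing scaling. We show that the growth already present in (2) suffices.

Define the *per-sample norm* $[f]_k$ as the smallest $L$ such that

$$\Big|\sum_{i=1}^na_if(z_i)\Big|\le L\sqrt n\,\Big(\sum_{i,j=1}^na_ia_jk(z_i,z_j)\Big)^{1/2}\tag{4}$$

for all $n\ge1$, $z_i\in D$ and $a_i\in\mathbb R$. Without the factor $\sqrt n$, this would define $\|f\|_k$. Condition (4) says that any $n$ values of $f$ have an interpolant of RKHS norm at most $L\sqrt n$. For strictly positive definite $k$, the number $[f]_k^2$ is the supremum over all input sets of the noise-free maximum likelihood estimate of the signal variance, an estimate studied by Karvonen et al. (2020).

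**Theorem 4.** *Let $k$ be any positive semidefinite kernel on $D$, and let $f=f_0+f_1$ with $\|f_0\|_k\le B$ and $[f_1]_k\le L$. Then, for all inputs and all $x\in D$,*

$$|f(x)-m_N(x)|\le\Big(B+L\sqrt{1+d_N^{\rm eff}}\Big)\sigma_N(x).\tag{5}$$

*Consequently, in the adaptive setting, the scaling*

$$\beta_N=B+L\sqrt{1+d_N^{\rm eff}}+\frac R{\sqrt\lambda}\sqrt{\rho_N+2\log(1/\delta)}\tag{6}$$

*satisfies $\mathbb P\big[\,|\mu_N(x)-f(x)|\le\beta_N\sigma_N(x)\ \ \forall N,\ x\in D\,\big]\ge1-\delta$.*

*Proof (Idea).* The posterior mean and variance are averages of their noise-free counterparts over a random subset of the inputs, whose expected size is $d_N^{\rm eff}$. Apply (4) to each subset. ∎

The case $L=0$ is the known bound. The new case $B=0$ is useful because $[f]_k$ is controlled by supremum norms. Let $W_t$ denote convolution with the density of $\mathcal N(0,\frac t2I)$, and let $\Delta$ be the Laplacian.

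**Theorem 5.** *Let $d\ge1$, and let $g:\mathbb R^d\to\mathbb R$ be bounded and measurable.*

*(a) For the SE kernel with length-scale $\ell$, the function $f=W_{\ell^2}g$ satisfies $[f]_k\le\|g\|_\infty$.*

*(b) For the Matérn kernel (1) and any $r>\nu/2$, the function $f=(1-\frac{\ell^2}{4\nu}\Delta)^{-r}g$ satisfies*

$$[f]_k\le\frac{\sqrt{\Gamma(\nu)\Gamma(2r-\nu)}}{\Gamma(r)}\,\|g\|_\infty.$$

*In particular, $[f]_k\le L$ in each row of Table 1.*

*Proof (Idea).* The SE kernel is the square of another kernel. This turns (4) into a comparison of the trace norm and the Hilbert–Schmidt norm of an operator of rank at most $n$. Part (b) follows by mixing over length-scales. ∎

| Kernel | Knowledge about the continuous function $f$ | $L$ |
|---|---|---|
| SE | $f(x)=\sum_jA_j\cos(\omega_j^\top x+\varphi_j)$ | $\sum_j\lvert A_j\rvert e^{\ell^2\lvert\omega_j\rvert^2/4}$ |
| SE | $\lvert f\rvert\le A$, spectrum in $\prod_i[-\Omega_i,\Omega_i]$ | $A\,e^{\ell^2\lvert\Omega\rvert^2/4}$ |
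| Matérn 1/2 | $\lvert f\rvert\le A$, Lipschitz constant $A_1$ | $1.18\,A+1.61\,\ell\sqrt d\,A_1$ |
| Matérn 3/2 | $\lvert f\rvert\le A$, $\lvert\Delta f\rvert\le A_2$ | $1.26\,(A+\ell^2A_2/6)$ |
| Matérn 5/2 | as for 3/2, and $\lvert\Delta^2f\rvert\le A_4$ | $1.09\,(A+\ell^2A_2/5+\ell^4A_4/100)$ |

*Table 1: Admissible values of $L$ in Theorem 4.*

For comparison, membership in the Matérn RKHS requires $\nu+d/2$ square-integrable derivatives. With $\nu=3/2$ and $d=11$ this means seven derivatives, whereas Table 1 asks only for bounds on $f$ and $\Delta f$.

Among bounds that hold in all dimensions, (5) cannot be improved by any constant factor.

**Proposition 6.** *Let $k$ be an SE kernel on $\mathbb R^d$ and $f\equiv1$, so that $[f]_k=1$. For every $c<1$ and all sufficiently large $d$, there are inputs and a point $x$ with $|f(x)-m_N(x)|>c\sqrt{1+d_N^{\rm eff}}\,\sigma_N(x)$.*

### 3.3 Using the Bound

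**Prior Knowledge.** The conditions in Table 1 refer to some extension of $f$ from $D$ to $\mathbb R^d$. This extension need not decay, and the size of $D$ plays no role. In the Lipschitz case, knowledge on $D$ suffices, because McShane's extension followed by truncation preserves both constants.

**Hyperparameters.** Table 1 is valid for every $\ell$, so there is no correct length-scale that has to be found. For a kernel $s^2k$, divide $L$ by $s$. Anisotropic length-scales reduce to the isotropic case by rescaling coordinates, also in Theorem 1. The kernel must be fixed in advance for (2), but not for (5).

**Computational Complexity.** Both $d_N^{\rm eff}$ and $\rho_N$ can be computed from the Cholesky factor used for GPR. One may also replace $d_N^{\rm eff}$ by $\rho_N$. For $R>0$, this shows that (6) has the same order of growth as the known scaling.

## 4 Control Example

Consider a pendulum with state $(\theta,\omega)$ in a box $D\subset\mathbb R^2$. Let the unknown torque be $f(\theta,\omega)=a\sin(\theta-\theta_0)$, with $0<a\le1$.

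Elements of an SE RKHS extend to analytic functions that vanish at infinity. Hence $f\notin H_k$ for every length-scale, and the bound of Fiedler, Scherer, and Trimpe (2021, Theorem 1) does not apply. By Theorem 1, no constant scaling is valid for all inputs either. Theorem 4 does apply, with $B=0$ and $L=e^{\ell^2/4}$. For $\ell=0.8$, this gives $L<1.18$.

Now add a friction torque $c\tanh(\omega/v)$ with $0\le c\le\bar c$ and $v\ge\underline v>0$. Since $|\tanh''|\le0.77$, the Matérn 3/2 kernel covers the total torque with

$$L=1.26\Big(1+\bar c+\tfrac{\ell^2}{6}\big(1+0.77\,\bar c/\underline v^2\big)\Big).$$

In both cases the data may be collected in closed loop. A robust controller whose guarantees hold for all functions in the tube retains them with probability at least $1-\delta$.

## 5 Conclusion

For the SE kernel with multivariate inputs, a constant scaling is valid for all inputs exactly when the ground truth lies in the RKHS, and we determined the optimal constant. Once the scaling may grow at the usual rigorous rate, the RKHS assumption can be replaced by amplitude, bandwidth and derivative bounds. Which functions are covered by a constant scaling for Matérn kernels is not settled here.

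---

# Supplementary Material

## A Theory

### A.1 Reduction to Interpolation

For a finite set $S\subseteq D$ with invertible kernel matrix $K_S$, define the interpolant and the noise-free posterior variance by

$$s_Sf(x)=\mathbf k_S(x)^\top K_S^{-1}\mathbf f_S,\qquad \tau_S^2(x)=k(x,x)-\mathbf k_S(x)^\top K_S^{-1}\mathbf k_S(x).$$

The next lemma is the determinantal identity of Mutný, Dereziński, and Krause (2020). We include a proof that allows $K_N$ to be singular.

**Lemma A.** *For any kernel, inputs and $\lambda>0$, there is a random subset $S$ of the inputs, with $K_S$ invertible, such that for every $f$ and $x$*

$$m_N(x)=\mathbb E\,s_Sf(x),\qquad\sigma_N^2(x)=\mathbb E\,\tau_S^2(x),\qquad d_N^{\rm eff}=\mathbb E|S|.$$

*Proof.* We identify subsets with index sets. Every $N\times N$ matrix $M$ satisfies

$$\det(M+\lambda I)=\sum_S\lambda^{N-|S|}\det M_S.\tag{7}$$

Hence $\pi(S)=\lambda^{N-|S|}\det K_S/\det(K_N+\lambda I)$ is a probability distribution. Taking $M=tK_N$ and differentiating at $t=1$ gives $\mathbb E|S|=d_N^{\rm eff}$.

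Next take $M=K_N+t\,\mathbf k_N(x)\mathbf u^\top$ with $\mathbf u\in\mathbb R^N$. Differentiating (7) at $t=0$ gives

$$\det(K_N+\lambda I)\,\mathbf u^\top(K_N+\lambda I)^{-1}\mathbf k_N(x)=\sum_S\lambda^{N-|S|}\,\mathbf u_S^\top\operatorname{adj}(K_S)\,\mathbf k_S(x).$$

By positive semidefiniteness of $k$, the vector $\mathbf k_S(x)$ lies in the range of $K_S$. The terms with singular $K_S$ therefore vanish. Choosing $\mathbf u=(f(x_i))_i$ and $\mathbf u=\mathbf k_N(x)$ gives the other two identities. ∎

Repeating each point of a set $S$ exactly $j$ times is equivalent to using $S$ with nominal variance $\lambda/j$. As $j\to\infty$, the pair $(m_N,\sigma_N)$ then tends to $(s_Sf,\tau_S)$. Together with Lemma A and Jensen's inequality, this shows that $\beta^*(f)$ is the smallest $\beta$ with

$$|f(x)-s_Sf(x)|\le\beta\,\tau_S(x)\qquad\text{for all such }S\text{ and all }x\in D.\tag{8}$$

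For the SE kernel, $K_S$ is invertible for every finite set $S$.

### A.2 Proof of Theorem 1

For $S=\emptyset$, (8) says that $|f|\le\beta$. If $x_0\in S$, the left side of (8) is unchanged when we subtract $f(x_0)k(\cdot,x_0)$ from $f$. For $f\in H_k$, it is therefore at most

$$\|f-f(x_0)k(\cdot,x_0)\|_k\,\tau_S(x)=\sqrt{\|f\|_k^2-f(x_0)^2}\;\tau_S(x).$$

This proves the upper bound on $\beta^*(f)$, and also $\beta^*(f)\ge\sup_D|f|$.

Now assume that (8) holds with $\beta<\infty$. It remains to show that

$$\|f-f(x_0)k(\cdot,x_0)\|_k\le\beta\qquad\text{for every interior point }x_0\text{ of }D.\tag{9}$$

Indeed, (9) gives $f\in H_k$ and $\|f\|_k^2-f(x_0)^2\le\beta^2$, and this inequality extends to all $x_0\in D$ by continuity. By translation and scaling, assume $x_0=0$ and $\ell=1$.

**Step 1: Reformulation.** Let $\mathcal H$ be the real Hilbert space of entire functions $h(z)=\sum_\alpha h_\alpha z^\alpha$ on $\mathbb C^d$ with real coefficients and

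$$\|h\|^2=\sum_\alpha\alpha!\,h_\alpha^2<\infty.$$

For real $x$, the function $E_x(z)=e^{x^\top z}$ satisfies $\langle h,E_x\rangle=h(x)$. Also $|h(z)|\le\|h\|e^{|z|^2/2}$ on $\mathbb C^d$. Multiplication by $e^{-|x|^2/2}$, followed by restriction to $D$, is an isometry from $\mathcal H$ onto $H_k$ (Steinwart and Christmann 2008, Section 4.4). If $g$ is a polynomial, $\langle g,w\rangle$ is a finite sum, and we use this notation for every entire function $w$.

Put $F(x)=e^{|x|^2/2}f(x)$. The functions $E_x$, $x\in D$, are linearly independent, so $\Lambda(E_x)=F(x)$ defines a linear functional on their span. Let $\Pi_S$ be the orthogonal projection onto the functions that vanish on $S$. Its kernel is $\operatorname{span}\{E_y:y\in S\}$. In this notation, (8) becomes

$$|\Lambda(\Pi_SE_x)|\le\beta\|\Pi_SE_x\|.\tag{10}$$

**Step 2: A preliminary bound.** Let $g$ be a linear combination of $E_{y_1},\dots,E_{y_m}$ with $y_j\in D$. The vectors $\Pi_{S\cup\{y_1,\dots,y_{j-1}\}}E_{y_j}$, $j=1,\dots,m$, are orthogonal, and their span contains $\Pi_Sg$. Applying (10) to each and using Cauchy–Schwarz gives

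$$|\Lambda(\Pi_Sg)|\le\beta\sqrt m\,\|\Pi_Sg\|.\tag{11}$$

Let $\mathcal E_m$ be the closure in $\mathcal H$ of the set of all combinations with at most $m$ terms. The difference of two such combinations has at most $2m$ terms. By (11) with $S=\emptyset$, the functional $\Lambda$ is therefore Lipschitz on this set and extends continuously to $\mathcal E_m$. These extensions are consistent and define a linear functional on the vector space $\bigcup_m\mathcal E_m$. Since $\Pi_S$ maps $\mathcal E_m$ continuously into $\mathcal E_{m+|S|}$, inequality (11) holds for all $g\in\mathcal E_m$.

The map $x\mapsto E_x$ is smooth with values in $\mathcal H$, and $\partial_x^\alpha E_x|_{x=0}=z^\alpha$. Finite differences on the grid $t\{0,\dots,J\}^d\subset D$, with $t\to0$, show that all polynomials of degree at most $J$ lie in $\mathcal E_{(J+1)^d}$. Hence

$$|\Lambda(\Pi_Sg)|\le\beta\,(J+1)^{d/2}\,\|\Pi_Sg\|\qquad\text{if }\deg g\le J.\tag{12}$$

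If $0\in S$ and $g(z)=v^\top z$, then $\Pi_Sg=\lim_{t\to0}t^{-1}\Pi_SE_{tv}$. In this case (10) gives

$$|\Lambda(\Pi_Sg)|\le\beta\|\Pi_Sg\|.\tag{13}$$

Steps 3 to 5 remove the dependence on the degree. They show that

$$|\Lambda(p)|\le\beta\|p\|\qquad\text{for every real polynomial }p\text{ with }p(0)=0.\tag{14}$$

Since $\Lambda$ is continuous on polynomials of bounded degree, we may assume $\nabla p(0)\ne0$. Let $J=\deg p$ and fix a real $\eta\ne0$. Below, $n>J$ is large, and implied constants depend only on $p$, $\eta$ and $d$.

**Step 3: An irreducible perturbation.** Let

$$q(z)=\frac{(z_1\cdots z_d)^n}{(n!)^{d/2}},$$

a unit vector orthogonal to $p$. We claim that there is a real polynomial $r$ with $\deg r\le nd$, $r(0)=0$ and $\|r\|\le e^{-nd}$ such that

$$P=p+\eta q+r$$

is irreducible over $\mathbb C$.

To see this, consider the complex polynomials that are products of two factors of degrees at most $a$ and $nd-a$, for some $1\le a<nd$. They form a Zariski closed set, because the image of a projective variety under a regular map is closed (Shafarevich 2013, Chapter 1, Section 5.2). This set contains all reducible polynomials of degree at most $nd$. It does not contain $z_1+z_2^{nd}$; here we use $d\ge2$. So one of its defining equations is not identically zero on the subspace of polynomials that vanish at 0. That equation cannot vanish on a nonempty open subset of the real points of this subspace, which proves the claim.

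For large $n$, the vector $v=\nabla P(0)$ is nonzero. Let

$$Z=\{x\in D:P(x)=0\},$$

and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the functions that vanish on $Z$.

**Step 4: Functions that vanish on $Z$.** Let $h\in\mathcal H$ vanish on $Z$, with $\|h\|\le1$.

We first show that $u=h/P$ is entire. Near 0, the complex zero set of $P$ is the graph of a holomorphic function of $d-1$ coordinates with real Taylor coefficients. The function $h$ vanishes at the real points of this graph near 0, and hence on a neighborhood of 0 in the graph.

The complex manifold $V=\{P=0,\ \nabla P\ne0\}$ is an irreducible quasi-projective variety, and such varieties are connected (Shafarevich 2013, Chapter 7, Section 2). By the identity theorem, $h$ vanishes on $V$. Thus $h/P$ is holomorphic outside $\{P=0,\nabla P=0\}$, a set of complex codimension at least two. Holomorphic functions extend across analytic sets of such codimension (Grauert and Remmert 1984, Chapter 7). So $u$ is entire.

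Next we estimate $u$ on the torus $T=\{z:|z_1|=\dots=|z_d|=\sqrt n\}$. Let $\|\cdot\|_T$ be the $L^2$ norm for the uniform probability measure on $T$, so that

$$\|w\|_T^2=\sum_\alpha|w_\alpha|^2n^{|\alpha|}.$$

On $T$, the modulus of $q$ equals $M_n=(n^n/n!)^{d/2}$, which grows exponentially in $n$. Moreover $|p+r|=O(n^{J/2})$ on $T$. For large $n$, it follows that $|P|\ge|\eta|M_n/2$ on $T$.

On the other hand, $\max_\alpha n^{|\alpha|}/\alpha!=M_n^2$, so $\|h\|_T\le M_n$. Dividing by $P$ yields

$$\|u\|_T\le\frac2{|\eta|},\qquad\text{and hence}\qquad|u_\alpha|\le\frac2{|\eta|}\,n^{-|\alpha|/2}.\tag{15}$$

**Step 5: Proof of (14).** Put $c=\|p\|^2+\eta^2$ and write $P=c\,g_0+g_1+g_2$, where

$$g_0(z)=\frac{v^\top z}{|v|^2},\qquad g_1=p-\|p\|^2g_0,\qquad g_2=\eta q+r-\eta^2g_0.$$

Let $h=Pu$ be as in Step 4. Since $P(0)=0$, we have $\nabla h(0)=u(0)v$, and thus $\langle g_0,h\rangle=u(0)$.

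The function $qu$ has no terms of degree at most $J$. Therefore

$$\langle g_1,h\rangle=\langle p,\,p\,(u-u(0))\rangle+\langle p,ru\rangle=O(n^{-1/2}),$$

by (15) and because only Taylor coefficients of degree at most $J$ are involved.

Since $\langle q,qu\rangle=u(0)$, we also have

$$\langle g_2,h\rangle=\eta\,\langle q,(p+r)u\rangle+\langle r,h\rangle.$$

Every entire function $w$ satisfies $|\langle q,w\rangle|=(n!)^{d/2}|w_{(n,\dots,n)}|\le\|w\|_T/M_n$. By (15), the last display is $O(n^{J/2}/M_n+e^{-nd})$. Taking the supremum over $h$ gives

$$\|\Pi g_1\|=O(n^{-1/2}),\qquad\|\Pi g_2\|=O\big(n^{J/2}/M_n+e^{-nd}\big).\tag{16}$$

For a finite set $S$ with $0\in S\subseteq Z$, we have $\Pi_SP=P$. So (12) and (13) imply

$$|\Lambda(P)|\le\beta\Big(c\|\Pi_Sg_0\|+(J+1)^{d/2}\|\Pi_Sg_1\|+(nd+1)^{d/2}\|\Pi_Sg_2\|\Big).$$

With $n$ fixed, let $S$ increase to a dense subset of $Z$. Then $\Pi_S\to\Pi$ strongly, so the same inequality holds with $\Pi$. Since $\Pi P=P$, we have $c\|\Pi g_0\|\le\|P\|+\|\Pi g_1\|+\|\Pi g_2\|$. The second estimate in (16) is exponentially small, and we conclude that

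$$\limsup_{n\to\infty}|\Lambda(P)|\le\beta\sqrt{\|p\|^2+\eta^2}.$$

By (12), $\Lambda(r)\to0$. The same bound therefore holds for $\Lambda(p+\eta q)$. Apply it with $\eta$ and with $-\eta$, and average. This eliminates $q$ and gives $|\Lambda(p)|\le\beta\sqrt{\|p\|^2+\eta^2}$. Letting $\eta\to0$ proves (14).

**Step 6: Conclusion.** Let $g=\sum_{i=1}^ma_iE_{y_i}$ with $y_i\in D$, and put $\tilde g=g-g(0)E_0$. Let $p_J$ be the Taylor polynomial of $\tilde g$ of degree $J$. The remainder $\tilde g-p_J$ lies in $\mathcal E_{m+1+(J+1)^d}$, and its norm decays faster than any power of $J$. By (11), $\Lambda(\tilde g-p_J)\to0$. Hence (14) gives

$$\Big|\sum_ia_i\big(F(y_i)-F(0)\big)\Big|=|\Lambda(\tilde g)|\le\beta\|\tilde g\|\le\beta\|g\|.$$

By the Riesz representation theorem, $F-F(0)$ is the restriction to $D$ of an element of $\mathcal H$ with norm at most $\beta$. This is (9). ∎

### A.3 Proof of Corollary 2

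Suppose that $|m_N(x)-f(x)|>\beta\sigma_N(x)$ for some inputs and some $x$. The variable $\mu_N(x)-m_N(x)$ is symmetric. With probability at least $1/2$, it is zero or has the sign of $m_N(x)-f(x)$, and then the tube misses $f(x)$. This contradicts the assumption. Hence $\beta^*(f)\le\beta$, and Theorem 1 applies. ∎

### A.4 Proof of Proposition 3

We use the notation of Step 1 above, now with $d=1$. Let $u_m=z^m/\sqrt{m!}$. Let $\mathcal N_n$ be the set of unit vectors $\Pi_SE_x/\|\Pi_SE_x\|$ with $|S|=n$ and $x\in D\setminus S$. Put

$$a(n,m)=\sup_{w\in\mathcal N_n}|\langle w,u_m\rangle|\le1.$$

*For fixed $n$, $a(n,m)\to0$ as $m\to\infty$.* The span of $E_{y_0},\dots,E_{y_n}$ has as a basis the divided differences $E[y_0,\dots,y_j]$, $j=0,\dots,n$. These extend continuously to all tuples in the compact set $\overline D^{\,n+1}$. They remain independent there, because the $j$-th one equals $z^j/j!+O(z^{j+1})$. So $\mathcal N_n$ is relatively compact, and the claim follows since $u_m\to0$ weakly.

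*For fixed $m$, $a(n,m)\to0$ as $n\to\infty$.* Any sequence $w_n\in\mathcal N_n$ is locally bounded on $\mathbb C$, and $w_n$ has at least $n$ zeros in the bounded set $D$. By the theorems of Montel and Hurwitz, $w_n\to0$ locally uniformly. So each Taylor coefficient tends to zero.

We can therefore choose increasing sequences $(n_j)_{j\ge1}$ and $(m_j)_{j\ge1}$ alternately, such that $a(n,m_j)\le2^{-j}$ unless $n_j<n\le n_{j+1}$. Then $\sum_ja(n,m_j)\le2$ for every $n$.

The function $F=\sum_ju_{m_j}$ is entire and does not belong to $\mathcal H$. Each $w\in\mathcal N_n$ is a finite combination of the $E_x$, so $|\Lambda(w)|=|\sum_j\langle w,u_{m_j}\rangle|\le2$. By (10), the function $f=e^{-x^2/2}F$ has $\beta^*(f)\le2$. By uniqueness of analytic continuation, $f\notin H_k$. ∎

### A.5 Proof of Theorem 4

Let $S$ be as in Lemma A. The error $f(x)-s_Sf(x)$ is a combination of $|S|+1$ values of $f$. The quadratic form of its coefficients in (4) equals $\tau_S^2(x)$. Treating $f_0$ and $f_1$ separately gives

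$$|f(x)-s_Sf(x)|\le\big(B+L\sqrt{1+|S|}\big)\tau_S(x).$$

Taking expectations and using Cauchy–Schwarz, we obtain

$$|f(x)-m_N(x)|\le\Big(B+L\sqrt{1+\mathbb E|S|}\Big)\sqrt{\mathbb E\,\tau_S^2(x)}.$$

By Lemma A, this is (5). It holds for every realization of the inputs, so adding (2) completes the proof. ∎

### A.6 Proof of Theorem 5

Fix points $z_1,\dots,z_n$ and coefficients $a_1,\dots,a_n$. Put $Q_t=\sum_{i,j}a_ia_jk_t(z_i,z_j)$.

**Part (a).** The functions $\phi_x(y)=(\pi t)^{-d/4}e^{-|x-y|^2/(2t)}$ in $L^2(\mathbb R^d)$ satisfy

$$\langle\phi_x,\phi_{x'}\rangle^2=k_t(x,x'),\qquad\langle\phi_x,g\phi_x\rangle=W_tg(x).$$

The self-adjoint operator $U=\sum_ia_i\,\phi_{z_i}\otimes\phi_{z_i}$ has rank at most $n$, and $\operatorname{tr}U^2=Q_t$. The sum of the absolute values of its eigenvalues is therefore at most $\sqrt{nQ_t}$. If $M_g$ denotes multiplication by $g$, then

$$\Big|\sum_ia_iW_tg(z_i)\Big|=|\operatorname{tr}(UM_g)|\le\|g\|_\infty\sqrt{nQ_t}.\tag{17}$$

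Taking $t=\ell^2$ proves (a).

**Part (b).** The Fourier multiplier of $W_t$ is $e^{-t|\omega|^2/4}$. Its integral against $\gamma_r$ is $(1+\frac{\ell^2}{4\nu}|\omega|^2)^{-r}$, so $f=\int_0^\infty W_tg\,\gamma_r(t)\,dt$. By (17) and Cauchy–Schwarz,

$$\Big|\sum_ia_if(z_i)\Big|\le\|g\|_\infty\sqrt n\,\Big(\int_0^\infty\frac{\gamma_r^2}{\gamma_\nu}\,dt\Big)^{1/2}\Big(\int_0^\infty Q_t\,\gamma_\nu\,dt\Big)^{1/2}.$$

The first integral equals $\Gamma(\nu)\Gamma(2r-\nu)/\Gamma(r)^2$. By (1), the second is the quadratic form of the Matérn kernel. This proves (b).

**Table 1, SE kernel.** For the first row, take $g=\sum_jA_je^{\ell^2|\omega_j|^2/4}\cos(\omega_j^\top x+\varphi_j)$.

For the second row, Bernstein's inequality $\|\partial_if\|_\infty\le\Omega_i\|f\|_\infty$ gives $\|\Delta^jf\|_\infty\le|\Omega|^{2j}A$. Hence $g=\sum_j(-\ell^2\Delta/4)^jf/j!$ converges uniformly, and $\|g\|_\infty\le Ae^{\ell^2|\Omega|^2/4}$. Its Fourier transform is $e^{\ell^2|\omega|^2/4}\hat f$, so $W_{\ell^2}g=f$.

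**Table 1, Matérn 3/2 and 5/2.** Apply (b) to $g=(1-\frac{\ell^2}{4\nu}\Delta)^rf$, with $r=1$ and $r=2$ respectively. The constants are $\sqrt{\pi/2}<1.26$ and $\sqrt{3\pi/8}<1.09$.

**Table 1, Matérn 1/2.** Take $r=1/3$. For $s\ge0$,

$$(1+s)^r=1+\frac r{\Gamma(1-r)}\int_0^\infty e^{-t}(1-e^{-ts})\,t^{-1-r}\,dt.$$

Setting $s=\ell^2|\omega|^2/2$ and testing against Schwartz functions gives

$$g=\big(1-\tfrac{\ell^2}2\Delta\big)^rf=f+\frac r{\Gamma(1-r)}\int_0^\infty e^{-t}\,(f-W_{2\ell^2t}f)\,t^{-1-r}\,dt.$$

The Lipschitz condition implies $|f-W_{2\ell^2t}f|\le A_1\ell\sqrt{td}$. Therefore

$$\|g\|_\infty\le A+\frac{\Gamma(1/6)}{3\Gamma(2/3)}\,\ell\sqrt d\,A_1\le A+1.371\,\ell\sqrt d\,A_1.$$

The constant in (b) is $\sqrt{\Gamma(1/2)\Gamma(1/6)}/\Gamma(1/3)<1.173$. Multiplying gives the stated value. ∎

### A.7 Proof of Proposition 6

Theorem 5(a) gives $[f]_k\le1$, and the case $n=1$ of (4) gives equality.

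Let $S$ consist of one point on each positive coordinate axis, all at the distance from 0 where the kernel equals $\xi=d^{-1/4}$. Then

$$K_S=(1-\xi^2)I+\xi^2\mathbf 1\mathbf 1^\top,\qquad\mathbf k_S(0)=\xi\mathbf 1.$$

With $\kappa=1+(d-1)\xi^2\sim\sqrt d$, we obtain

$$s_Sf(0)=\frac{d\xi}\kappa\sim d^{1/4},\qquad\tau_S^2(0)=\frac{1-\xi^2}\kappa\sim d^{-1/2}.$$

Hence $|f(0)-s_Sf(0)|/\tau_S(0)\sim\sqrt d$ as $d\to\infty$. Repeating the points of $S$ sufficiently often brings $|f(0)-m_N(0)|/\sigma_N(0)$ arbitrarily close to this ratio, while $d_N^{\rm eff}\le\operatorname{rank}K_N=d$. ∎
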